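# Direct Search with Feasible Evaluations Only: The Cost of Lipschitz Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimization of a Lipschitz function of $n$ variables, subject to $\ell$ Lipschitz equalities and any number of Lipschitz inequalities, is studied when the objective may be evaluated only at feasible points. The data are scaled to have Lipschitz constant one. A feasible starting point, a bound $\Delta$ on its objective gap, and a procedure for restoring feasibility are assumed available. A randomized direct search method is shown to find a $(\delta,\epsilon)$ Fritz John point, in the sense of Goldstein, with probability at least $1-p$. No constraint qualification is needed. When restoration returns nearest feasible points, the number of evaluations is at most $(15/\epsilon)^{30\ell}$ times a fixed polynomial in $n,\ell,\Delta/\delta,1/\epsilon$ and $1/p$. The exponent must grow linearly with $\ell$: if $\epsilon\le 1/2000$, $n\ge \ell/(100\epsilon)$ and $\Delta\ge2\delta$, every method that uses only feasible objective values and succeeds with probability $1/2$ needs at least $\frac12(512\epsilon)^{-\ell/2}-1$ evaluations in the worst case. This holds for convex objectives and well conditioned constraints. The exponential factor disappears when infeasible evaluations are allowed.

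**Keywords:** derivative free optimization, feasible methods, equality constraints, non-smooth analysis, bent frames, evaluation complexity

## 1. Introduction

Derivative free methods for constrained optimization differ in where they ask for the objective function. Some use its values at infeasible points and others do not. The second kind is needed when the objective has no meaning until the constraints hold, for example when it is computed from the solution of a system of state equations. Whether to enforce such equations at every evaluation is an old question in engineering design (Cramer et al., 1994). This paper asks what that choice costs when the functions are non-smooth.

Yu and Li (1981) and Lucidi et al. (2002) keep their iterates feasible by correction steps and search arcs. Audet and Dennis (2004) admit infeasible points through a filter. Dennis, Price and Coope (2004) combine the two ideas. They bend a frame of trial points until the constraint violation does not increase, so that a rejected point gives information about the objective. Their constraints are continuously differentiable inequalities with independent active normals. Karush-Kuhn-Tucker (KKT) points are obtained where the objective is strictly differentiable.

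Later direct search methods allow non-smooth data. The extreme barrier of Audet and Dennis (2006) uses only feasible objective values. Its analysis needs a non-empty hypertangent cone, and so excludes feasible sets without interior. The progressive barrier (Audet and Dennis, 2009) and the penalty treatment of equalities by Audet et al. (2026) use infeasible values.

Evaluation bounds for Lipschitz problems are usually stated with the subdifferential of Goldstein (1977). Polynomial bounds are known without constraints (Zhang et al., 2020; Kornowski and Shamir, 2024) and on convex sets (Buzaglo and Kornowski, 2026). Randomization is essential for such bounds (Kornowski, 2026; Ding and Yuan, 2026). The closest result to ours is that of Grimmer and Jia (2023), who find Goldstein Fritz John points under Lipschitz inequalities. Their iterates are feasible, but they use subgradients and their trial points may be infeasible. We know of no earlier bound polynomial in $n$ for feasible evaluations under even one general Lipschitz equality.

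The problem considered is

$$\min_{x\in R^n} f(x)\quad\text{subject to}\quad c_i(x)\le0,\ \ i=1,\dots,q,\qquad e(x)=0, \tag{1}$$

where $e:R^n\to R^\ell$. Its feasible region is $\Omega$. A *feasible method* evaluates $f$ only on $\Omega$. It may examine the constraints anywhere.

Eliminating variables does not settle the matter. Consider

$$f=|y+u_2|+u_1/2,\qquad e=y-|u_1|.$$

The reduced objective $\big||u_1|+u_2\big|+u_1/2$ is a function due to Warga (see Kornowski and Shamir, 2022), and it is Clarke stationary at the origin. However, every subgradient of $\lambda f+\mu e$ has the form $\lambda(1/2,t,t)+\mu(t',0,1)$. This vanishes only if $\lambda=\mu=0$. Thus a stationary point of the reduced problem can fail the multiplier rule for (1).

We show that a feasible method can nevertheless satisfy the multiplier rule to accuracy $\epsilon$, at a cost of $(2/\epsilon)^{O(\ell)}$ times a polynomial when nearest feasible points are available (Theorem 5.3). For small $\epsilon$ and large enough $n$, an exponent proportional to $\ell$ is necessary (Theorem 5.5). The number of inequalities plays no part. For comparison, a polynomial bound is proved when infeasible values are allowed (Theorem 5.4).

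The main step is a new kind of bent frame. Near a point where the multiplier rule fails, one finite set of displacements contains a descending, almost feasible chain from every almost feasible centre. Its size is exponential in $\ell$ but polynomial in $n$. The algorithm never constructs this set. Its existence is enough to prevent a random walk from lingering there.

### 1.1. Fritz John points

Let $g=\max_i c_i$ and $G=(f,g,e)$. Norms are Euclidean, $B(x,r)$ is a closed ball, and $[t]_+=\max\{t,0\}$. The constraint violation is

$$h(x)=\big\|\big([g(x)]_+,\,e(x)\big)\big\|.$$

Fix $\delta>0$, $\epsilon\in(0,1]$ and $p\in(0,1)$. If there are no inequalities, put $g\equiv-2\delta$.

**Assumption 1.1.** The following conditions hold, with $\Delta\ge0$ and $\kappa\ge1$ known.

(a) $G:R^n\to R^{\ell+2}$ is Lipschitz with constant 1.

(b) A point $x_0\in\Omega$ is given, and $f\ge f(x_0)-\Delta$ on $\Omega$.

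(c) A Borel map $\mathcal R:R^n\to\Omega$ is available with $\|\mathcal R(x)-x\|\le\kappa\operatorname{dist}(x,\Omega)$ for all $x$.

For globally Lipschitz data, (a) is a choice of scale. It makes $f$, $g$ and $h$ Lipschitz with constant 1. If $f$ is given only on $\Omega$, any extension satisfying (a) may be used. Such extensions are called *admissible*.

The restoration map $\mathcal R$ involves only the constraints. A nearest point map gives $\kappa=1$ for every $\Omega$, although it may be hard to compute. If $\Omega$ is the graph $y=\psi(u)$ of a map with Lipschitz constant $L$, solving for $y$ gives $\kappa=\sqrt{1+L^2}$.

Let $\partial$ denote the subdifferential of Clarke (1990), and put

$$\partial_\delta\phi(z)=\operatorname{conv}\bigcup_{x\in B(z,\delta)}\partial\phi(x).$$

For $z\in\Omega$ the cone of multipliers is

$$\Lambda(z)=\{\lambda\in R^{\ell+2}:\ \lambda_1\ge0,\ \lambda_2\ge0,\text{ and }\lambda_2=0\text{ if }g(z)<-\delta\}.$$

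**Definition 1.1.** A point $z\in\Omega$ is a $(\delta,\epsilon)$ Fritz John point if some unit vector $\lambda\in\Lambda(z)$ satisfies
$$\operatorname{dist}\big(0,\partial_\delta(\lambda^TG)(z)\big)\le\epsilon .$$

By Clarke's sum rule, this implies the corresponding condition with a separate subdifferential for each function. These points form a closed set, by Carathéodory's theorem and the closed graph of $\partial$. Under a constraint qualification they are approximate KKT points (Corollary 5.1). Rewriting an equality as two inequalities does not usefully reduce $\ell$, because every feasible point then satisfies Definition 1.1.

## 2. The algorithm

Replacing $G(x)$ by $G(\delta x)/\delta$ changes $\delta$ to 1 and $\Delta$ to $\Delta/\delta$. The algorithm and its analysis use this scaling, and also take $f(x_0)=0$.

The method is a Metropolis walk (Metropolis et al., 1953) in a thin neighbourhood of $\Omega$. Each trial point is restored to feasibility before $f$ is evaluated. Put

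$$\theta=\frac{\epsilon^2}{200\kappa},\qquad s=\frac{\theta}{8n},\qquad \beta=\frac{2(\Delta+3)}{s},$$

and define

$$H(x)=\max\Big\{h(x),\ \frac{\epsilon}{2\kappa}\|\mathcal R(x)-x\|\Big\},\qquad Z=\{x:H(x)\le2s\}.$$

The merit function is

$$U(x)=f(\mathcal R(x))+\frac\beta s\,[H(x)-s]_+^2+\frac\epsilon8\|x-x_0\|. \tag{2}$$

The second term keeps the walk in $Z$ with high probability. The third makes $e^{-U/T}$ integrable for $T>0$. The function $U$ may be discontinuous.

Let $a=1/8$, and set

$$r=\frac an,\qquad \gamma=\frac{\epsilon r}5,\qquad \eta=\frac{\epsilon r}{200\beta}. \tag{3}$$

Let $N=(15\kappa/\epsilon)^{10(\ell+3)}\eta^{-3}$, and set

$$T=\frac{\gamma}{\log(18N/p)},\qquad M=\left\lceil\frac{11000\,N^3(\Delta+3)}{p^2\,T}\right\rceil. \tag{4}$$

Note that $s=\theta r$, $2\eta\le s$ and $\beta\ge8\kappa/\epsilon$.

**The algorithm**

1. Draw $x^{(0)}$ uniformly from $B(x_0,\eta)$, and $k^*$ uniformly from $\{0,\dots,M-1\}$. Set $k=0$.
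2. If $k=k^*$, return $\mathcal R(x^{(k)})$ and halt.
3. With probability $1/2$, set $x^{(k+1)}=x^{(k)}$ and go to Step 5.
4. Draw $x'$ uniformly from $B(x^{(k)},\eta)$. With probability $\min\{1,e^{(U(x^{(k)})-U(x'))/T}\}$ set $x^{(k+1)}=x'$. Otherwise set $x^{(k+1)}=x^{(k)}$.
5. Increment $k$ and go to Step 2.

Each draw uses fresh randomness. The objective, the constraints and $\mathcal R$ are each evaluated at most $M$ times, and every evaluation of the objective is feasible.

Section 3 constructs connected sets of descending points where Definition 1.1 fails. Section 4 replaces them by chains in a single finite frame. Section 5 proves the upper and lower bounds, and Section 6 discusses their scope.

## 3. Multipliers and descent directions

In this section $z\in\Omega$ is not a $(1,\epsilon)$ Fritz John point, and $K=\Lambda(z)\cap B(0,1)$.

### 3.1. One direction for each multiplier

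**Theorem 3.1.** *There is a continuous map $V:K\to B(0,1)\subset R^n$ with the following properties.*

(i) *If $\|\lambda\|=1$, $t\ge0$, and both $y$ and $y+tV(\lambda)$ lie in $B(z,1)$, then*
$$\lambda^T\big(G(y+tV(\lambda))-G(y)\big)\le-\epsilon t .$$

(ii) *There is a set $\mathcal V\subset B(0,1)$ of at most $(15\kappa/\epsilon)^{5(\ell+3)}$ vectors such that every $V(\lambda)$ is at distance less than $\theta$ from $\mathcal V$.*

**Proof:** For a unit vector $\lambda\in K$, let $\xi(\lambda)$ be the shortest element of the compact convex set $A(\lambda)=\partial_1(\lambda^TG)(z)$. Then $\|\xi(\lambda)\|>\epsilon$. Put $V(\lambda)=-\xi(\lambda)/\|\xi(\lambda)\|$. The projection inequality gives

$$\zeta^TV(\lambda)\le-\|\xi(\lambda)\|\qquad\forall\,\zeta\in A(\lambda). \tag{5}$$

Lebourg's mean value theorem (Clarke, 1990, Theorem 2.3.7) expresses the difference in (i) as $t\zeta^TV(\lambda)$ for some $\zeta\in A(\lambda)$. This proves (i).

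Let $\mu\in K$ be another unit vector, and label the two so that $\|\xi(\lambda)\|\ge\|\xi(\mu)\|$. By the sum rule, $\xi(\mu)$ is within $\|\lambda-\mu\|$ of $A(\lambda)$. Hence (5) gives
$$\xi(\mu)^TV(\lambda)\le-\|\xi(\lambda)\|+\|\lambda-\mu\|.$$
Dividing by $-\|\xi(\mu)\|$ gives $V(\mu)^TV(\lambda)\ge1-\|\lambda-\mu\|/\epsilon$. Therefore

$$\|V(\lambda)-V(\mu)\|^2\le2\|\lambda-\mu\|/\epsilon. \tag{6}$$

Extend $V$ continuously to $K$ by $V(\lambda)=\|\lambda\|V(\lambda/\|\lambda\|)$ and $V(0)=0$.

Choose a maximal set of unit vectors $\mu\in K$ whose mutual distances are at least $\epsilon\theta^2/8$. Comparison of volumes shows that it has at most $(1+16/(\epsilon\theta^2))^{\ell+2}$ members. Let $\mathcal V$ consist of the vectors $(i\theta/2)V(\mu)$, for these $\mu$ and integers $0\le i\le2/\theta$. By (6), it has the required approximation property. Finally,
$$|\mathcal V|\le\big(17/(\epsilon\theta^2)\big)^{\ell+3}\le(15\kappa/\epsilon)^{5(\ell+3)}. \qquad\square$$

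### 3.2. Bending by a fixed point

A step along $V(\lambda)$ reduces one combination of the functions, but it may destroy feasibility. We therefore let $\lambda$ depend on the centre and on the step length. Fixed point arguments are a classical route to multiplier rules (Halkin, 1974). Here the following parametric theorem is needed (Browder, 1960; see also Mas-Colell, 1974).

*If $K$ is a non-empty compact convex subset of a Euclidean space and $\Phi:[0,\tau]\times K\to K$ is continuous, then $\{(t,\lambda):\Phi(t,\lambda)=\lambda\}$ has a connected subset which meets both $\{0\}\times K$ and $\{\tau\}\times K$.*

**Theorem 3.2.** *Let $y\in B(z,1/2)$ and $0<\tau\le1/2$. There is a connected set $C\subseteq[0,\tau]\times K$, meeting $t=0$ and $t=\tau$, such that for each $(t,\lambda)\in C$ the point $x=y+tV(\lambda)$ satisfies*

$$f(x)\le f(y)-\epsilon t/2\qquad\text{and}\qquad h(x)\le[h(y)-\epsilon t/2]_+ . \tag{7}$$

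**Proof:** Let $\chi(t)=[h(y)-\epsilon t/2]_+/h(y)$, with $\chi\equiv0$ if $h(y)=0$. Define

$$d(t)=\big(\epsilon t/2,\ (1-\chi(t))[g(y)]_+,\ (1-\chi(t))e(y)\big).$$

Then $d$ is continuous and $\|d(t)\|\le\epsilon t$. Put

$$\Gamma(t,\lambda)=G(y+tV(\lambda))-G(y)+d(t),$$

and let $\Phi(t,\lambda)$ be the projection of $\lambda+\Gamma(t,\lambda)$ onto $K$. Take $C$ from Browder's theorem.

At a point of $C$, the projection inequality says that $\lambda$ maximizes $\mu^T\Gamma$ over $\mu\in K$. If the maximum were positive, $\lambda$ would be a unit vector. Theorem 3.1(i) would then give $\lambda^T\Gamma\le-\epsilon t+\|d(t)\|\le0$, a contradiction. Hence $\mu^T\Gamma\le0$ for all $\mu\in K$.

It follows that $f(x)\le f(y)-\epsilon t/2$ and $e(x)=\chi(t)e(y)$. If $g(z)\ge-1$, it also follows that $g(x)\le\chi(t)[g(y)]_+$. If $g(z)<-1$, then $g(x)<0$ because $x\in B(z,1)$. In both cases $h(x)\le\chi(t)h(y)$. $\square$

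**Corollary 3.1.** *If $y\in B(z,1/2)$ and $h(y)\le\epsilon/4$, then $H(y)=h(y)$.*

**Proof:** This is clear if $h(y)=0$. Otherwise take $\tau=2h(y)/\epsilon$ in Theorem 3.2. It yields a feasible point within $\tau$ of $y$, and so $\|\mathcal R(y)-y\|\le2\kappa h(y)/\epsilon$. $\square$

## 4. Chains and bent frames

The set $C$ may depend on $y$ very irregularly. However, all its displacements have the form $tV(\lambda)$, and this family does not depend on $y$. One finite approximation to it therefore serves every nearby centre.

**Definition 4.1.** A finite set $W\subset B(0,r)$ is a *descent frame* for $y$ if it contains distinct vectors $w_0=0,w_1,\dots,w_J$ such that

(a) $\|w_j-w_{j-1}\|\le\eta/n$ for $j=1,\dots,J$;

(b) $U\le U(y)+\gamma$ throughout each ball $B(y+w_j,\eta)$; and

(c) $U(y+w_J)\le U(y)-\gamma$.

Let $S$ be the set of $y\in Z$ such that, for some admissible extension of $f|_\Omega$, the point $\mathcal R(y)$ is not a $(1,\epsilon)$ Fritz John point. For each extension the failing points form a relatively open subset of $\Omega$. Their union is also relatively open, so $S$ is a Borel set.

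**Theorem 4.1.** *For each $\bar y\in S$ there is one set $W$, with $|W|\le N$, which is a descent frame for every $y\in Z\cap B(\bar y,2a)$.*

**Proof:** The function $U$ depends only on $f|_\Omega$. We may therefore take $f$ to be an extension for which $z=\mathcal R(\bar y)$ fails Definition 1.1. Let $V$ and $\mathcal V$ be given by Theorem 3.1.

Call $i\eta v$ a node, where $v\in\mathcal V$ and $i$ is an integer with $0\le i\le r/\eta$. There are at most $|\mathcal V|/\eta$ nodes. Divide the segment joining each pair of nodes into $\lceil2rn/\eta\rceil$ equal parts. Let $W$ contain all the division points, including the ends. Then $W\subset B(0,r)$ and $|W|\le|\mathcal V|^2\eta^{-3}\le N$.

Fix $y\in Z\cap B(\bar y,2a)$. Since $\|z-\bar y\|\le4\kappa s/\epsilon\le1/400$, the ball $B(y,r+\eta)$ lies in $B(z,1/2)$. Let $C$ be given by Theorem 3.2 with $\tau=r$. It is covered by the relatively open sets

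$$O_{i,v}=\{(t,\lambda):\ |t-i\eta|<\eta,\ \|V(\lambda)-v\|<\theta\}.$$

Because $C$ is connected, there is a finite sequence of these sets in which consecutive members share a point of $C$, the first has $i=0$, and the last contains a point of $C$ with $t=r$.

If $(t,\lambda)\in O_{i,v}$, the node $i\eta v$ lies in $B(tV(\lambda),\eta+\theta t)$. Hence the segment joining two consecutive nodes lies in one such ball with $(t,\lambda)\in C$. Follow these segments through their division points and delete any loops. This gives distinct vectors $w_0=0,\dots,w_J$ in $W$ which satisfy (a).

Now let $x\in B(y+w_j,\eta)$. For some $(t,\lambda)\in C$,

$$\|x-y-tV(\lambda)\|\le2\eta+\theta t,$$

and $t=r$ may be used when $j=J$. From (7), $\theta\le\epsilon/2$ and $\theta r=s$,

$$h(x)\le[h(y)-\epsilon t/2]_++\theta t+2\eta\le\max\{h(y),s\}+2\eta\le3s .$$

Corollary 3.1 gives $H(x)=h(x)$ and $H(y)=h(y)$. We now bound the change in each term of (2).

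Restoration moves $x$ and $y$ by a total of at most $10\kappa s/\epsilon=\epsilon r/20$. Thus

$$f(\mathcal R(x))-f(\mathcal R(y))\le-\epsilon t/2+\theta t+2\eta+\epsilon r/20 .$$

Next, $[h(x)-s]_+\le[h(y)-s]_++2\eta$ and $[h(y)-s]_+\le s$. So the second term increases by at most $(\beta/s)(4s\eta+4\eta^2)\le6\beta\eta$. The third increases by at most $(\epsilon/8)(t+\theta t+2\eta)$.

Adding these bounds, and using $\theta\le\epsilon/200$ and $10\beta\eta=\epsilon r/20$, gives

$$U(x)\le U(y)-\epsilon t/3+\epsilon r/10. \tag{8}$$

Since $\gamma=\epsilon r/5$, this proves (b). With $t=r$ it proves (c). $\square$

## 5. Convergence results

### 5.1. The upper bound

Zhang et al. (2017) showed that a random walk can leave non-stationary regions quickly even when it mixes slowly. We follow that viewpoint, and use two further known techniques. One is entropy dissipation (Miclo, 1997), which Balasubramanian et al. (2022) use to obtain stationarity guarantees. The other is comparison along paths (Jerrum and Sinclair, 1989; Diaconis and Stroock, 1991). The required estimates are proved here.

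On $B(x_0,\eta)$ we have $H\le\eta\le s$ and $f\circ\mathcal R\le(\kappa+1)\eta$. Together with (2) and the choice of $\beta$, this gives

$$U\le1\ \text{ on }B(x_0,\eta),\qquad U(x)-\frac\epsilon8\|x-x_0\|\ge\begin{cases}-\Delta-1,&x\in Z,\\ 3,&x\notin Z.\end{cases} \tag{9}$$

Let $I=\int e^{-U/T}dx$ and $\pi=e^{-U/T}/I$. Let $P$ be the transition kernel of Step 4, which is reversible with respect to $\pi$. The density of $x^{(k)}$ is $\rho_k\pi$, where

$$\rho_{k+1}(x)=\int\frac{\rho_k(x)+\rho_k(x')}2\,P(x,dx'). \tag{10}$$

Here the walk is regarded as continuing beyond $k^*$. Put $\phi_k=\sqrt{\rho_k}$. Writing "avg" for the Lebesgue average, define

$$D_k(x)=\operatorname*{avg}_{x'\in B(x,\eta)}\big(\phi_k(x)-\phi_k(x')\big)^2\min\{\pi(x),\pi(x')\},\qquad E_k=\int D_k(x)\,dx .$$

Equivalently, $E_k=\iint(\phi_k(x)-\phi_k(x'))^2P(x,dx')\,\pi(x)\,dx$.

**Theorem 5.1.** *For every $k$, $\Pr(x^{(k)}\notin Z)\le p/3$. Moreover $\sum_{k\ge0}E_k\le4(\Delta+3)/T$.*

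**Proof:** Let $\omega$ be the volume of the unit ball. Since $T\le\gamma\le\epsilon/(40n)$,

$$\int e^{-\epsilon\|x\|/(8T)}dx=n!\,\omega\,(8T/\epsilon)^n\le\omega .$$

Hence (9) gives $I\le\omega e^{(\Delta+1)/T}$ and $\int_{R^n\setminus Z}\pi\le\omega e^{-3/T}/I$. Also $N\ge1/\eta$ and $1/\gamma\ge n$, so (4) gives $\eta^{-n}\le e^{1/T}$ and $e^{-1/T}\le p/3$. Therefore

$$\rho_0\le\frac{Ie^{1/T}}{\omega\eta^n}\le\frac{Ie^{2/T}}{\omega}\le e^{(\Delta+3)/T}.$$

By (10), these upper bounds hold for every $\rho_k$. Thus $\Pr(x^{(k)}\notin Z)\le e^{-1/T}\le p/3$.

Let $L(t)=t\log t$, with $L(0)=0$. For $b,b'\ge0$,

$$\frac{L(b)+L(b')}2-L\Big(\frac{b+b'}2\Big)\ge\frac{(\sqrt b-\sqrt{b'})^2}4. \tag{11}$$

To see this when $b+b'>0$, write $b,b'=c(1\pm u)$. The left side equals $c\sum_{j\ge1}u^{2j}/(2j(2j-1))$. Its first term is $(b-b')^2/(4(b+b'))$, which is at least the right side.

Apply Jensen's inequality to (10), use (11), and integrate against the invariant density $\pi$. This yields

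$$\int L(\rho_{k+1})\pi\le\int L(\rho_k)\pi-E_k/4 .$$

These integrals are non-negative by Jensen's inequality. The one with $\rho_0$ is at most $(\Delta+3)/T$. Summing over $k$ completes the proof. $\square$

**Theorem 5.2.** *For every $k$, $\Pr(x^{(k)}\in S)\le864N^3E_k/p+p/3$.*

**Proof:** Drop the index $k$, and let $F(x)$ be the average of $(\phi(x)-\phi(x'))^2$ over $x'\in B(x,\eta)$.

Suppose $\|x-\tilde x\|\le\eta/n$. The ball of radius $\eta(1-1/(2n))$ about their midpoint lies in both $B(x,\eta)$ and $B(\tilde x,\eta)$, and has at least half the volume of either. Averaging

$$(\phi(x)-\phi(\tilde x))^2\le2(\phi(x)-\phi(x'))^2+2(\phi(\tilde x)-\phi(x'))^2$$

over $x'$ in that ball gives $(\phi(x)-\phi(\tilde x))^2\le4F(x)+4F(\tilde x)$.

Let $\bar x$ satisfy $\operatorname{dist}(\bar x,S)<a$. Theorem 4.1 provides one descent frame $W$ for all $y\in S\cap B(\bar x,a)$. Apply the last inequality and the Cauchy-Schwarz inequality along the chain of such a $y$. Since $J\le N$,

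$$\phi(y)^2\le16N\sum_{j=0}^JF(y+w_j)+2\phi(y+w_J)^2 .$$

Definition 4.1(b) gives $\pi(y)F(y+w_j)\le e^{\gamma/T}D(y+w_j)$. Part (c) gives $\pi(y)\le e^{-\gamma/T}\pi(y+w_J)$. As the $w_j$ are distinct members of $W$,

$$(\rho\pi)(y)\le\sum_{w\in W}\Big(16Ne^{\gamma/T}D(y+w)+2e^{-\gamma/T}(\rho\pi)(y+w)\Big).$$

The set $W$ does not depend on $y$, so each term can be integrated by translation. Hence

$$\int_{S\cap B(\bar x,a)}\rho\pi\le\int_{B(\bar x,a+r)}\Big(16N^2e^{\gamma/T}D+2Ne^{-\gamma/T}\rho\pi\Big).$$

This inequality no longer involves $W$. Integrate it over the open set of all $\bar x$ with $\operatorname{dist}(\bar x,S)<a$, and divide by $\omega a^n$. Tonelli's theorem gives

$$\int_S\rho\pi\le(1+r/a)^n\big(16N^2e^{\gamma/T}E+2Ne^{-\gamma/T}\big).$$

Finally, $(1+r/a)^n<3$ and $e^{\gamma/T}=18N/p$. $\square$

The main result is stated in the original scaling.

**Theorem 5.3.** *Let Assumption 1.1 hold. With probability at least $1-p$, the algorithm returns a $(\delta,\epsilon)$ Fritz John point of (1), simultaneously for every admissible extension of $f|_\Omega$. It evaluates $f$ only on $\Omega$. The numbers of objective evaluations, constraint evaluations and restorations are each at most*

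$$\Big(\frac{15\kappa}{\epsilon}\Big)^{30\ell}\operatorname{poly}\Big(n,\ell,\kappa,\frac\Delta\delta,\frac1\epsilon,\frac1p\Big),$$

*where the polynomial has absolute degree and coefficients.*

**Proof:** The first claim can fail only if $x^{(k^*)}\notin Z$ or $x^{(k^*)}\in S$. By Theorems 5.1 and 5.2 and by (4), this has probability at most

$$\frac{2p}3+\frac{864N^3}{pM}\cdot\frac{4(\Delta+3)}T\le p .$$

For the count, $N^3=(15\kappa/\epsilon)^{30\ell}(15\kappa/\epsilon)^{90}\eta^{-9}$. Both $1/\eta$ and $1/T$ are bounded by fixed polynomials in the listed quantities. $\square$

**Corollary 5.1.** *Let $z$ be a $(\delta,\epsilon)$ Fritz John point. Suppose that for some $\sigma\in[2\epsilon,1]$,*

$$\operatorname{dist}\big(0,\partial_\delta(\mu^TG)(z)\big)\ge\sigma\|\mu\|\qquad\forall\,\mu\in\Lambda(z)\text{ with }\mu_1=0. \tag{12}$$

*Then some $\lambda\in\Lambda(z)$ has $\lambda_1=1$, $\|\lambda\|\le4/\sigma$ and $\operatorname{dist}(0,\partial_\delta(\lambda^TG)(z))\le4\epsilon/\sigma$.*

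**Proof:** Take the unit vector $\lambda$ of Definition 1.1, and let $\mu$ be the same vector with its first component set to zero. The sum rule and (12) give $\sigma(1-\lambda_1)\le\sigma\|\mu\|\le\epsilon+\lambda_1$. Hence $\lambda_1\ge\sigma/4$. Divide $\lambda$ by $\lambda_1$. $\square$

**Corollary 5.2.** *Under Assumption 1.1, run the algorithm with parameters $\delta_m\to0$, $\epsilon_m\to0$ and $\sum p_m<\infty$. Almost surely, every cluster point $z^*$ of the outputs is feasible and satisfies $0\in\partial(\lambda^TG)(z^*)$ for a unit vector $\lambda$ with $\lambda_1,\lambda_2\ge0$ and $\lambda_2g(z^*)=0$. (If there are no inequalities, $\lambda_2=0$.)*

**Proof:** By the Borel-Cantelli lemma, almost surely all but finitely many runs succeed. Pass to a subsequence along which the outputs tend to $z^*$ and their multipliers tend to some $\lambda$. Feasibility, the signs and complementarity pass to the limit. The sum rule gives $0\in\partial_t(\lambda^TG)(z^*)$ for every $t>0$. These sets intersect in $\partial(\lambda^TG)(z^*)$, because $\partial$ is upper semicontinuous with compact convex values. $\square$

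### 5.2. Infeasible evaluations

If $f$ may be evaluated off $\Omega$, the same walk needs only a straight frame.

**Theorem 5.4.** *Let Assumption 1.1 hold. Replace $f(\mathcal R(x))$ by $f(x)$ in (2), and use $a=\epsilon s/(320\beta n)$ and $N=1/\eta$ in (3) and (4). With probability at least $1-p$, the algorithm then returns a $(\delta,\epsilon)$ Fritz John point for the given $f$, using $\operatorname{poly}(n,\kappa,\Delta/\delta,1/\epsilon,1/p)$ evaluations.*

**Proof:** We have $f(x)\ge-\Delta-2\kappa H(x)/\epsilon$, and $2\kappa H/\epsilon\le1$ on $Z$. Off $Z$, the second term of (2) is at least $\beta H/2$. This exceeds $2\kappa H/\epsilon$ by at least $\beta H/4\ge\Delta+3$. So (9) still holds, and Theorem 5.1 follows as before.

Define $S$ using only the given $f$. It remains to prove Theorem 4.1 with the new parameters. Let $\bar y\in S$ and $z=\mathcal R(\bar y)$. On $B(\bar y,4a)$ we have $h\le3s$, so $H=h$ by Corollary 3.1. There the second term of (2) equals $\Psi(g(x),e(x))$, where

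$$\Psi(u)=\frac\beta s\operatorname{dist}\Big(u,\ \big((-\infty,0]\times\{0\}\big)+B(0,s)\Big)^2 .$$

This function is convex, and its gradient has Lipschitz constant $2\beta/s$.

Put $\lambda=(1,\nabla\Psi(g(\bar y),e(\bar y)))$. Its second component is non-negative, and vanishes if $g(\bar y)\le0$. Hence $\lambda\in\Lambda(z)$. Also $1\le\|\lambda\|\le1+2\beta$. On $B(\bar y,4a)$, the sum of the first two terms of $U$ equals $\lambda^TG$ plus a constant, with an error between $0$ and $16\beta a^2/s=\epsilon r/20$.

Let $v=V(\lambda/\|\lambda\|)$. For $y\in B(\bar y,2a)$, $0\le t\le r$ and $x\in B(y+tv,\eta)$, Theorem 3.1(i) gives

$$U(x)-U(y)\le-\epsilon t+(1+2\beta)\eta+\epsilon r/20+\epsilon(t+\eta)/8 .$$

This implies (8). Dividing the segment from $0$ to $rv$ into $\lceil rn/\eta\rceil$ equal parts gives a descent frame with at most $1/\eta$ points. The proofs of Theorems 5.2 and 5.3 now apply, and $N$ is polynomial. $\square$

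### 5.3. The lower bound

The construction hides a small region of descent, a device also used by Kornowski and Shamir (2022). Stationarity is excluded by a sign condition of the kind that arises for complementarity constraints (Scheel and Scholtes, 2000).

**Theorem 5.5.** *Let $\ell\ge1$, $\epsilon\le1/2000$, $n\ge\ell/(100\epsilon)$ and $\Delta\ge2\delta$. There is a finite family of problems (1), with no inequalities and a common piecewise linear $e$, which has the following properties.*

(i) *Each objective is convex and piecewise linear. Assumption 1.1 holds, and (12) holds throughout $\Omega$ with $\sigma=1/2$.*

(ii) *Suppose a randomized method knows the family, and learns about $f$ only through at most $Q$ values at feasible points. Then on some member it returns a $(\delta,\epsilon)$ Fritz John point with probability at most $(Q+1)(512\epsilon)^{\ell/2}$.*

**Proof:** Let $b=\lfloor1/(120\epsilon)\rfloor$. Then $b\ge1/(128\epsilon)$ and $\ell(b+1)\le n$. Use variables $y_i$ and $u_{ij}$, for $1\le i\le\ell$ and $1\le j\le b$. Any remaining variables do not appear in the functions. Put

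$$\zeta_{ij}=y_i-u_{ij},\qquad e_i=\tfrac12\min_j\zeta_{ij},\qquad x_0=0 .$$

Thus $\Omega$ is the graph $y_i=\max_ju_{ij}$.

Let $m=\lceil\ell/2\rceil$. For $\alpha\in\{1,\dots,b\}^\ell$, let $\mathcal W_\alpha$ be the polytope of non-negative $\ell\times b$ matrices $w$ satisfying

$$w_{i\alpha_i}=0\quad\text{and}\quad t_i:=\sum_jw_{ij}\le1\quad\forall\,i,\qquad\sum_it_i=m .$$

Define

$$\varphi_\alpha=\frac1{16b\sqrt\ell}\max_{w\in\mathcal W_\alpha}\sum_{i,j}(1-8bw_{ij})\zeta_{ij},\qquad f_\alpha=\max\{\varphi_\alpha,-\Delta\}.$$

For fixed $w$, block $i$ of the gradient of the sum has squared length at most $b+64b^2+49b^2\le128b^2$. So $f_\alpha$ has Lipschitz constant at most $1/\sqrt2$. The same is true of $e$. Hence Assumption 1.1 holds, with a nearest point map or with the map that solves for $y$.

*Location of the Fritz John points.* Let $z\in\Omega$ have $f_\alpha(z)>\delta-\Delta$. Then $f_\alpha=\varphi_\alpha$ on a neighbourhood of $B(z,\delta)$. Let $\lambda=(\lambda_1,0,\mu)\in\Lambda(z)$ be a unit vector, and let $\xi\in\partial_\delta(\lambda^TG)(z)$. By the sum rule and convexity of $\mathcal W_\alpha$, there are $w\in\mathcal W_\alpha$ and $\nu_{ij}\ge0$ such that the components of $\xi$ are

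$$\xi_{u_{ij}}=-\frac{\lambda_1(1-8bw_{ij})}{16b\sqrt\ell}-\frac{\mu_i\nu_{ij}}2,\qquad \xi_{y_i}=\frac{\lambda_1(1-8t_i)}{16\sqrt\ell}+\frac{\mu_i}2 .$$

When $\lambda_1=0$ these formulas hold at every $z\in\Omega$, and the $y$ components prove (12). This completes (i).

If $\lambda_1<1/4$, the $y$ components give $\|\xi\|\ge\|\mu\|/2-\lambda_1/2>1/4>\epsilon$.

Suppose instead that $\lambda_1\ge1/4$. Since $\sum t_i\ge\ell/2$, at least $\ell/3$ blocks have $t_i\ge1/4$. In each such block, $1-8bw_{ij}$ equals $1$ for $j=\alpha_i$, and is at most $-1$ for some other $j$. The numbers $\mu_i\nu_{ij}$ in one block cannot have opposite signs. So some $u$ component in that block has magnitude at least $\lambda_1/(16b\sqrt\ell)$. Therefore

$$\|\xi\|\ge\frac{\lambda_1}{16\sqrt3\,b}\ge\frac1{112b}>\epsilon .$$

Every $(\delta,\epsilon)$ Fritz John point thus has $f_\alpha\le\delta-\Delta<0$.

*Information in a feasible value.* At $x\in\Omega$ all $\zeta_{ij}$ are non-negative, and each block contains a zero. Let $j_i(x)$ be the first index of a zero in block $i$. Say that $x$ *exposes* $\alpha$ if $j_i(x)=\alpha_i$ for more than $\ell/2$ indices $i$.

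If $x$ does not expose $\alpha$, at least $m$ blocks have $j_i(x)\ne\alpha_i$. Some $w\in\mathcal W_\alpha$ is then supported on zeros of $\zeta$, and so

$$f_\alpha(x)=f_0(x):=\frac1{16b\sqrt\ell}\sum_{i,j}\zeta_{ij}\ge0 .$$

This value does not depend on $\alpha$. For uniformly random $\alpha$, a union bound over sets of blocks shows that a fixed $x$ exposes $\alpha$ with probability at most $2^\ell b^{-\ell/2}\le(512\epsilon)^{\ell/2}$.

Fix the method's random choices, and answer its queries with $f_0$. Stop the run if it proposes an infeasible point or exceeds $Q$ queries. Its queries and output give at most $Q+1$ feasible points, all independent of $\alpha$. Unless one of them exposes $\alpha$, the run on $f_\alpha$ is identical and does not return a feasible point with $f_\alpha<0$. A union bound, followed by averaging over the method's random choices, proves (ii). $\square$

The proof uses only the sum rule, so it also covers the weaker Fritz John condition with separate subdifferentials. Exact feasibility is not essential either. Suppose queries with $h(x)\le\tau$ are allowed, but the returned values may have arbitrary errors of size up to $2\tau$. Solving for $y$ moves $x$ by $2h(x)$, so the value at the restored point is a legitimate answer. The same lower bound follows.

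## 6. Summary

A feasible direct search method has been given for globally Lipschitz problems with equality and inequality constraints. Under Assumption 1.1 it finds an approximate Fritz John point with high probability, and no constraint qualification is required. Under (12) that point is an approximate KKT point. The cost is polynomial for each fixed number $\ell$ of equalities.

For fixed $\kappa$, and in the range of Theorem 5.5, the worst case cost of feasible methods is $\epsilon^{-\Theta(\ell)}$ up to polynomial factors. With $\epsilon=1/2000$ and $n=20\ell$, feasible methods need exponentially many evaluations, whereas polynomially many suffice if infeasible values are allowed.

The constants $1/2$ and $30$ in the two exponents do not match. The parameters were chosen for the proofs and are not practical, and the work inside a restoration is not counted. The lower bound does not cover methods that receive subgradients of $f$ in the full space. Whether such information at feasible points removes the exponential factor is not settled here.
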